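# Minimax bias over (c,γ)-neighborhoods of spherical unimodal models: the exact value in the plane and the limits of the median's bound in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ando and Kimura characterized the (c,γ)-neighborhood of a distribution and proved that the median has minimax bias $x_0$ over it, for a symmetric unimodal model on the line. We characterize intersections of finitely many such neighborhoods. The result is applied to location estimation with Euclidean bias, for a known spherical unimodal model in $R^d$ and $\gamma<1/2$. For $d=2$ the minimax bias is determined exactly for every such model and every (c,γ). It equals $x_0/\cos\alpha^*$, where $\alpha^*$ is defined by two explicit scalar inequalities, and the least favorable configuration is an isosceles triangle. For every $d\ge2$ the minimax bias exceeds $x_0$ if and only if $\eta=\min(\gamma,c+\gamma-1)$ is positive. For a fixed model with a bounded positive density, the excess has exact order $\eta^2/x_0$ on compact parameter sets. In all dimensions the planar value determines the minimax bias within a factor $\sqrt{3/2}$.

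AMS Subject classifications: *Primary 62F35; Secondary 62H12, 52A40*

Keywords: *Characterization of neighborhoods, Special capacity, Minimax bias, Multivariate location, Rieder neighborhood, Circumradius*

## 1. Introduction

The maximum bias of an estimate depends on which departures from the model are allowed. A flexible description of these departures is the (c,γ)-neighborhood of Ando and Kimura (2002),

$$\mathcal P_F(c,\gamma)=\{G:\ G(B)\le cF(B)+\gamma\ \text{ for all measurable }B\},\qquad c\ge1-\gamma ,$$

where $F$ and $G$ are probability measures. Their characterization theorem says that its members arise by deleting the mass $\delta=c+\gamma-1$ from $cF$ and adding the mass $\gamma$. The case $\delta=0$ is ε-contamination, $c=1$ is total variation, and $c\le1$ gives the neighborhoods of Rieder (1977). The case $\gamma=0$ describes pure selection bias. Kakiuchi and Kimura (2011) characterized a three-parameter neighborhood of the same kind.

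Huber (1964) proved that the median has minimax bias under ε-contamination of a symmetric unimodal distribution $H$ on the line, and Chen (1998) treated several metric neighborhoods. Theorem 3.1 of Ando and Kimura establishes the same property for all (c,γ) with $\gamma<1/2$, the minimax bias being

$$x_0=H^{-1}\Big(\frac{2c+2\gamma-1}{2c}\Big).\tag{1.1}$$

Its lower bound comes from two parameter values whose neighborhoods meet. So do the general bounds of Donoho and Liu (1988), of He and Simpson (1993), and of Section 5 of Ando and Kimura.

In several dimensions, maximum biases under ε-contamination are known for Tukey's median (Chen and Tyler, 2002) and for projection estimates (Adrover and Yohai, 2002; Zuo, Cui and Young, 2004). The estimate studied by Adrover and Yohai has about twice the bias of the univariate median. Diakonikolas et al. (2017) obtained the optimal order for a contaminated normal model by an efficient algorithm, and their lower bounds also use two points. For the nonparametric class of distributions with bounded covariance, Gupta, Hopkins and Price (2023) showed that a simplex can force a larger error than a pair. We know of no earlier exact multivariate minimax bias for a fixed (c,γ)-neighborhood in which mass is both added and deleted.

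This paper extends the characterization theorem and the minimax theorem of Ando and Kimura. We characterize the distributions that lie in several neighborhoods at once. We then study the minimax Euclidean bias $b_d$ for a known spherical unimodal model in $R^d$ with one-dimensional marginal $H$. With $\gamma<1/2$ and $\eta=\min(\gamma,\delta)$, the results are as follows.

1. We find $b_2$ exactly, for all such models and all (c,γ), together with a minimax estimate and a least favorable distribution.
2. For every $d\ge2$, we have $b_d>x_0$ exactly when $\eta>0$. Thus two-point bounds fail to be sharp throughout the interior of the parameter region.
3. For a fixed model with a bounded positive density, $b_d-x_0$ has exact order $\eta^2/x_0$ on compact parameter sets.
4. We have $b_{d-1}\le b_d\le d\,b_{d-1}/\sqrt{d^2-1}$, and this constant is best possible for every $d$.

For $d\ge3$ and $\eta>0$ we obtain an exact finite-dimensional variational formula and these bounds, but no closed form. Our minimax estimate depends on the model and on (c,γ).

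Section 2 gives the characterization. Section 3 solves the planar problem, and Section 4 treats higher dimensions. Section 5 specializes to the normal model. Proofs not given along the way are in Section 6.

## 2. Intersections of neighborhoods and their characterization

Let $0\le\gamma<1$ and $c\ge1-\gamma$. Let $F_1,\dots,F_k$ be probability measures on a measurable space $\mathcal X$, with densities $f_i$ with respect to a σ-finite measure $\mu$. For each nonempty $S\subset\{1,\dots,k\}$, let $A_S$ be the measure with density

$$c\Big(\min_{i\in S}f_i-\max_{i\notin S}f_i\Big)_+ ,$$

where an empty maximum is $0$. It does not depend on the choice of $\mu$. Put $m_S=A_S(\mathcal X)$, and write $y(S)=\sum_{i\in S}y_i$ for $y\in R^k$.

**Theorem 2.1**

(i) *A probability measure $G$ lies in $\bigcap_i\mathcal P_{F_i}(c,\gamma)$ if and only if $G=\sum_SG_S+N$ for nonnegative measures $G_S\le A_S$ and $N$ such that $\sum_{S\ni i}G_S(\mathcal X)\ge1-\gamma$ for every $i$.*

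(ii) *The intersection is nonempty if and only if*

$$\Lambda(y):=(1-\gamma)\sum_iy_i-\sum_Sm_S\,(y(S)-1)_+\le1\qquad\text{for all }y\in[0,1]^k.\tag{2.1}$$

**Proof.** (i) The density of $A_S$ at $x$ is the length of the interval

$$J_S(x)=\{t>0:\ \{i:cf_i(x)>t\}=S\}.$$

Hence $\sum_{S\ni i}A_S=cF_i$. If $G$ has the stated form, then $\sum_{S\ni i}G_S\le cF_i$ and the rest of $G$ has mass at most $\gamma$. So $G\in\mathcal P_{F_i}(c,\gamma)$.

Conversely, let $G$ lie in the intersection. Enlarging $\mu$, we may suppose that $G$ has a density $g$. Then

$$1-\int\min(g,cf_i)\,d\mu=\sup_B\{G(B)-cF_i(B)\}\le\gamma .$$

Let $G_S$ have as its density the length of $J_S(x)\cap(0,g(x))$. Then $G_S\le A_S$ and $\sum_SG_S\le G$. Moreover $\sum_{S\ni i}G_S$ has density $\min(g,cf_i)$, so its mass is at least $1-\gamma$.

(ii) Consider the linear program

$$\text{minimize }\sum_Sz_S\quad\text{subject to}\quad0\le z_S\le m_S,\qquad\sum_{S\ni i}z_S\ge1-\gamma\quad(i=1,\dots,k).$$

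It is feasible, since $\sum_{S\ni i}m_S=c$. By (i), the intersection is nonempty exactly when its value is at most 1: given $z$, take for $G_S$ the multiple of $A_S$ with mass $z_S$. By duality the value is $\sup_{y\ge0}\Lambda(y)$. Where $y_i\ge1$, the function $\Lambda$ has slope $1-\gamma-c\le0$ in $y_i$. The supremum may therefore be restricted to the unit cube. □

**Corollary 2.1** *Let $k\ge2$. If the $k$ neighborhoods have a common element, then*

$$c\int\min_if_i\,d\mu\ge1-k\gamma,\qquad c\int\max_if_i\,d\mu\le1+k\delta.\tag{2.2}$$

*For $k=2$ the two inequalities are equivalent and are also sufficient. For $k=3$ there is a common element if and only if the neighborhoods meet pairwise and (2.2) holds.*

**Remark 2.1** For $k=1$, scale $G_{\{1\}}$ down to mass $1-\gamma$ and write it as $c(F_1-W)$. Then Theorem 2.1(i) becomes Theorem 2.1 of Ando and Kimura. The criterion for $k=2$ is familiar from robust testing (Rieder, 1977).

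## 3. The minimax bias in the plane

From now on (c,γ) belongs to

$$\Omega=\{(c,\gamma):\ 0\le\gamma<1/2,\ 1-\gamma\le c<\infty\}$$

and differs from the trivial point $(1,0)$. We assume throughout that

**(A)** $F_0$ is a distribution on $R^d$ with density $f_0(x)=p(|x|)$, where $p$ is nonincreasing.

Let $F_\theta$ be the translate of $F_0$ by $\theta$, with density $f_\theta$. Let $H$ be the distribution function of one coordinate. It is continuous, concave on $[0,\infty)$, and strictly increasing where $0<H<1$. The number $x_0$ in (1.1) is positive and satisfies

$$2cH(-x_0)=1-2\gamma,\qquad 2cH(x_0)=1+2\delta.\tag{3.1}$$

The minimax bias is

$$b_d=b_d(c,\gamma)=\inf_T\ \sup\{|T(G)|:G\in\mathcal P_{F_0}(c,\gamma)\},$$

where $T$ ranges over all location equivariant functionals. For $j<d$, the $j$-dimensional marginal of $F_0$ also satisfies (A), and $b_j$ denotes its minimax bias.

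Call a finite set of points $\theta_i$ *compatible* if the neighborhoods $\mathcal P_{F_{\theta_i}}(c,\gamma)$ have a common element. Rigid motions preserve this property. For a nonempty compact $K\subset R^d$, let $\operatorname{rad}K$ be the radius of the unique smallest ball containing $K$. We use the classical fact (Jung, 1901) that the center of this ball lies in the convex hull of at most $d+1$ points of $K$ on its boundary. These points have the same smallest ball as $K$.

Put

$$K(G)=\{\theta:\ G\in\mathcal P_{F_\theta}(c,\gamma)\}.$$

Let $T^*(G)$ be the center of the smallest ball containing $K(G)$, or the coordinatewise median if $K(G)$ is empty. Taking this center is the standard device of optimal recovery (Micchelli and Rivlin, 1977).

**Lemma 3.1**

(i) *Two points are compatible if and only if their distance is at most $2x_0$.*

(ii) *Points in a $j$-dimensional affine subspace, identified isometrically with $R^j$, are compatible for $F_0$ if and only if they are compatible for its $j$-dimensional marginal.*

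(iii) *$T^*$ is location equivariant, Fisher consistent and minimax, and*

$$b_d=\max\{\operatorname{rad}K:\ K\text{ is compatible and has at most }d+1\text{ points}\}.\tag{3.2}$$

*In particular, $x_0=b_1\le b_2\le\dots\le b_d$.*

Together with (2.1), formula (3.2) is a finite-dimensional extremal problem. We now solve it for $d=2$. Let $Q(r)=P(X_1^2+X_2^2>r^2)$ for $X\sim F_0$, and put

$$I(h,a)=\frac1\pi\int_0^aQ\Big(\frac h{\sin\varphi}\Big)d\varphi,\qquad h\ge0,\quad 0\le a\le\pi .$$

For $0\le\alpha\le\pi/6$ define

$$\begin{aligned}L(\alpha)&=2I(x_0,\tfrac\pi2-\alpha)+I(2x_0\sin\alpha,\ 2\alpha),\\ M(\alpha)&=2I(x_0,\tfrac\pi2+\alpha)+I(2x_0\sin\alpha,\ \pi-2\alpha).\end{aligned}$$

Let $\Delta_\alpha$ be the vertex set of the triangle with two sides of length $2x_0$ enclosing the angle $2\alpha$. Its third side has length $4x_0\sin\alpha\le2x_0$, and $\operatorname{rad}\Delta_\alpha=x_0/\cos\alpha$. At $\alpha=0$ two vertices coincide.

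**Lemma 3.2** *Let $d=2$.*

(i) *For $R>0$ put $P_\pm(a)=F_{\pm Re_1}\{x:|\arg x|\le a\}$. Then $P_+$ is concave and $P_-$ is convex on $[0,\pi]$. If $\theta_1,\theta_2,\theta_3$ form an acute triangle with circumradius $R$ and angles $a_1,a_2,a_3$, then*

$$\int\max_if_{\theta_i}=\sum_jP_+(a_j),\qquad\int\min_if_{\theta_i}=\sum_jP_-(a_j).$$

(ii) *For the vertices of $\Delta_\alpha$ we have $\int\min_if_{\theta_i}=L(\alpha)$ and $\int\max_if_{\theta_i}=3-M(\alpha)$. The functions $L$ and $M$ are continuous and nonincreasing, with $L(0)=2H(-x_0)$ and $M(0)=1+2H(-x_0)$.*

The following is our main result.

**Theorem 3.1** *Assume (A) with $d\ge2$. Let $\alpha^*$ be the largest $\alpha\in[0,\pi/6]$ such that*

$$cL(\alpha)\ge1-3\gamma\qquad\text{and}\qquad cM(\alpha)\ge2-3\gamma.\tag{3.3}$$

*Then*

$$b_2(c,\gamma)=\frac{x_0}{\cos\alpha^*}.$$

**Proof.** We work with the planar marginal. By (3.1) and Lemma 3.2(ii), the conditions (3.3) are equivalent to

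$$c\{L(0)-L(\alpha)\}\le\gamma,\qquad c\{M(0)-M(\alpha)\}\le\delta.\tag{3.4}$$

They therefore hold on a closed interval $[0,\alpha^*]$. They are also the inequalities (2.2) for $\Delta_\alpha$. By Corollary 2.1 and Lemma 3.1(i), $\Delta_{\alpha^*}$ is compatible, so $b_2\ge x_0/\cos\alpha^*$.

For the reverse inequality, take a compatible set of at most three points with radius $R>x_0$. Its diameter is at most $2x_0<2R$. It is therefore an acute triangle with circumradius $R$. Let $a_1,a_2,a_3$ be its angles, and define $\alpha\in(0,\pi/2)$ by $\cos\alpha=x_0/R$.

The sides satisfy $2R\sin a_j\le2x_0$, so $a_j\le\pi/2-\alpha$ for each $j$. Since the angles sum to $\pi$, it follows that $\alpha\le\pi/6$ and that $(a_1,a_2,a_3)$ is majorized by

$$(\pi/2-\alpha,\ \pi/2-\alpha,\ 2\alpha).$$

These are the angles of $\Delta_\alpha$, which has the same circumradius $R$. By Lemma 3.2(i) and the majorization inequality for convex functions, replacing the triangle by $\Delta_\alpha$ cannot decrease $\int\min_if_{\theta_i}$ and cannot increase $\int\max_if_{\theta_i}$. The original triangle satisfies (2.2), and hence so does $\Delta_\alpha$. Thus $\alpha\le\alpha^*$ and $R\le x_0/\cos\alpha^*$. The theorem follows from (3.2). □

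If $f_0$ is bounded, so are its marginal densities. In that case put $h_0=H'(0)\in(0,\infty)$.

**Corollary 3.1**

(i) *If $\eta>0$, then $b_2>x_0$. If $f_0$ is bounded, then $b_2-x_0\ge\eta^2/(32c^2h_0^2x_0)$.*

(ii) *We have $b_2\le2x_0/\sqrt3$, with equality if and only if $3cI(x_0,\pi/3)=1-3\gamma$.*

(iii) *If $f_0$ is bounded, then as $(c,\gamma)\to(1,0)$ in $\Omega$,*

$$b_2=(1+o(1))\,\frac{\gamma+\delta}{2h_0\sqrt{1-s^2}},\qquad s=\frac{\min(\gamma,\delta)}{\gamma+\delta}.$$

**Remark 3.1** For $\eta>0$ a least favorable distribution can be written down. Label the apex of $\Delta_{\alpha^*}$ by 1, and put $u=m_{12}=m_{13}=c\{L(0)-L(\alpha^*)\}$. We have

$$m_{123}=1-2\gamma-u,\qquad m_1=\gamma+\delta-u,\qquad m_{23}=\gamma+\delta-c\{M(0)-M(\alpha^*)\}.$$

By (3.4), $u\le\gamma\le m_{23}$. Theorem 2.1(i) then shows that the probability measure

$$G^*=A_{123}+A_{12}+A_{13}+\frac{\gamma}{m_{23}}A_{23}+\frac{\gamma-u}{m_1}A_1$$

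lies in all three neighborhoods. At $G^*$ every functional, equivariant or not, is at distance at least $b_2$ from one of the vertices.

**Remark 3.2** In any fixed dimension the value $b_d$ can be attained asymptotically from a sample. Let $\mathcal C$ be the Vapnik–Chervonenkis class of Boolean combinations of at most $d(d+1)/2$ half-spaces. Let $G_n$ be the empirical distribution of an i.i.d. sample from $G\in\mathcal P_{F_\theta}(c,\gamma)$. Choose $\varepsilon_n\downarrow0$ with $\sqrt n\,\varepsilon_n\to\infty$, and put

$$K_n=\{t:\ G_n(C)\le cF_t(C)+\gamma+\varepsilon_n\ \text{ for all }C\in\mathcal C\}.$$

Since $\sup_{\mathcal C}|G_n-G|=O_P(n^{-1/2})$ uniformly in $G$ (van der Vaart and Wellner, 1996), $\theta\in K_n$ with probability tending to one.

Any $d+1$ points of $K_n$ are compatible for $(c,\gamma+\varepsilon_n)$. To see this, apply Theorem 2.1(ii) on the finite partition in the proof of Lemma 3.1(ii), which leaves every $m_S$ unchanged. So, when $\theta\in K_n$, the center of the smallest ball containing $K_n$ is within $b_d(c,\gamma+\varepsilon_n)$ of $\theta$. This number tends to $b_d(c,\gamma)$, because extremal configurations containing the origin stay bounded and (2.1) is preserved under limits.

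## 4. The minimax bias in higher dimensions

Let $d\ge2$. For $0\le t\le1$, let $D_t$ be the circular cone with vertex $0$ and axis $e_1$ that contains the fraction $t/2$ of the unit sphere. Thus $D_1$ is a half-space. For $R>0$ put

$$\Psi_\pm(t)=F_{\pm Re_1}(D_t),\qquad\kappa_\pm(R)=\pm\{2\Psi_\pm(1/2)-\Psi_\pm(1)\}.$$

The next lemma compares Voronoi cones with half-spaces. The idea is due to Linhart (1977), who used it for mean width; see also Bezdek and Schneider (2010), and Böröczky and Hug (2020) for a stability version. We need remainder terms governed by the diameter.

**Lemma 4.1** *We have $\kappa_\pm(R)\ge0$. Let $u_1,\dots,u_k$, with $2\le k\le d+1$, be distinct unit vectors whose convex hull contains $0$. Suppose that the points $\theta_i=Ru_i$ have mutual distances at most $2R\cos\alpha$, where $0\le\alpha<\pi/2$. Then, for a constant $C_d>0$ depending only on $d$,*

$$\int\max_if_{\theta_i}\ge2H(R)+C_d\,\kappa_+(R)\,\alpha,\qquad\int\min_if_{\theta_i}\le2H(-R)-C_d\,\kappa_-(R)\,\alpha .$$

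**Lemma 4.2** *If $f_0$ is everywhere positive, then $\inf_{0<R\le R_0}\kappa_\pm(R)/R>0$ for every finite $R_0>0$.*

**Theorem 4.1** *Assume (A) with $d\ge2$, and let $\eta=\min(\gamma,c+\gamma-1)$.*

(i) *$b_d>x_0$ if and only if $\eta>0$.*

(ii) *$H(b_d)\le H(x_0)+(d-1)\eta/(2c)$.*

(iii) *Let $f_0$ be bounded and everywhere positive, and let $\Omega_0\subset\Omega$ be compact. There are positive constants $C,C'$, depending only on $d$, $F_0$ and $\Omega_0$, such that*

$$C\,\frac{\eta^2}{x_0}\le b_d-x_0\le C'\,\frac{\eta^2}{x_0}\qquad\text{on }\Omega_0\setminus\{(1,0)\}.$$

**Proof.** Put $R=b_d\ge x_0$, and define $\alpha\in[0,\pi/2)$ by $\cos\alpha=x_0/R$. By Lemma 3.1 and the fact about smallest balls, there is, after a translation, a compatible set satisfying the hypotheses of Lemma 4.1. Combining that lemma with (2.2) and (3.1), and using $k-2\le d-1$, we obtain

$$\begin{aligned}2\{H(R)-H(x_0)\}+C_d\,\kappa_+(R)\,\alpha&\le(d-1)\delta/c,\\ 2\{H(R)-H(x_0)\}+C_d\,\kappa_-(R)\,\alpha&\le(d-1)\gamma/c.\end{aligned}\tag{4.1}$$

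All terms on the left are nonnegative, so (ii) follows. If $\eta=0$, then (ii) gives $b_d=x_0$. If $\eta>0$, then $b_d\ge b_2>x_0$ by Corollary 3.1(i). This proves (i), and the same corollary gives the lower bound in (iii).

On $\Omega_0$ the number $x_0$ is bounded, and $R\le\sqrt2\,x_0$ by Jung's theorem. Since $c>1/2$, Lemma 4.2 and (4.1) give $\alpha\le C''\eta/R$ for a constant $C''$. Therefore

$$b_d-x_0=R(1-\cos\alpha)\le\frac{R\alpha^2}2\le\frac{(C''\eta)^2}{2x_0}.\qquad\square$$

The constant $C'$ depends on the dimension. The next theorem gives a comparison with the planar value that is uniform in $d$. Its geometric content is Henk's (1992) extension of Jung's theorem; see also Brandenberg and König (2010).

**Theorem 4.2** *Assume (A). For $2\le j\le d$,*

$$b_{j-1}\le b_j\le\frac j{\sqrt{j^2-1}}\,b_{j-1}.\tag{4.2}$$

*Consequently, for $d\ge2$,*

$$\frac{x_0}{\cos\alpha^*}\le b_d\le\sqrt{\frac{3d}{2(d+1)}}\ \frac{x_0}{\cos\alpha^*}.$$

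## 5. The normal model

Let $F_0=N(0,I_d)$, so that $H=\Phi$ and $Q(r)=e^{-r^2/2}$. Owen's (1956) function is

$$O(h,a)=\frac1{2\pi}\int_0^{\arctan a}\exp\Big(-\frac{h^2}{2\cos^2\psi}\Big)d\psi .$$

For $0\le\beta<\pi/2$ we have $I(h,\pi/2\pm\beta)=\Phi(-h)\pm2O(h,\tan\beta)$. With $y=2x_0\sin\alpha$ and $\alpha>0$, the conditions (3.3) thus read

$$\Phi(y)-\frac\delta c\ \le\ 4O(x_0,\tan\alpha)+2O(y,\cot2\alpha)\ \le\ \Phi(-y)+\frac\gamma c .$$

They hold exactly for $\alpha\le\alpha^*$, so $b_2$ can be found by bisection.

The normal model also shows that the constants in (4.2) cannot be lowered. In particular, all $d+1$ points can be needed in (3.2), and the planar formula does not hold in general for any $d\ge3$.

**Theorem 5.1** *Let $F_0=N(0,I_d)$, $d\ge2$ and $\gamma=1/(d+1)$. Then*

$$\lim_{c\to\infty}\frac{b_d(c,\gamma)}{b_{d-1}(c,\gamma)}=\frac d{\sqrt{d^2-1}}.$$

## 6. Proofs

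**Proof of Corollary 2.1.** We have

$$\sum_Sm_S=c\int\max_if_i\,d\mu,\qquad\sum_S|S|\,m_S=kc,\qquad m_{\{1,\dots,k\}}=c\int\min_if_i\,d\mu .$$

Taking all $y_i=1/(k-1)$ in (2.1) gives the first inequality of (2.2). Taking all $y_i=1$ gives the second.

The hyperplanes $y(S)=1$ cut the cube into polytopes, and $\Lambda$ is affine on each of them. So it suffices to check (2.1) at their vertices. For $k=2$ these are the corners of the square, and only $(1,1)$ gives a nontrivial condition.

Let $k=3$. Each face of the cube is cut only along a diagonal, so a vertex on the boundary is a corner. An interior vertex lies on three of the four planes $y_i+y_j=1$ and $y_1+y_2+y_3=1$. The last plane meets the others only where a coordinate vanishes. Hence the only interior vertex is $(\frac12,\frac12,\frac12)$.

Corners with at most one nonzero coordinate give trivial conditions. Corners with two nonzero coordinates give the pairwise conditions. The points $(\frac12,\frac12,\frac12)$ and $(1,1,1)$ give (2.2). □

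**Proof of Lemma 3.1.** (i) Splitting $R^d$ along the bisecting hyperplane gives $\int\min(f_{\theta_1},f_{\theta_2})=2H(-|\theta_1-\theta_2|/2)$. Apply Corollary 2.1 and (3.1).

(ii) Partition $R^d$ according to the order of the distances $|x-\theta_i|$, breaking ties by index. Let $E$ be the cell with order $i_1,\dots,i_k$, nearest first. On $E$ the densities are nonincreasing in that order. Hence

$$A_S(E)=c\{F_{\theta_{i_l}}(E)-F_{\theta_{i_{l+1}}}(E)\}\qquad\text{if }S=\{i_1,\dots,i_l\},$$

with the last term omitted for $l=k$. For all other $S$ we have $A_S(E)=0$. So the numbers $m_S$ are determined by the cell probabilities. The cells are cylinders over the corresponding cells in the subspace, and therefore have the same probabilities in the marginal model. Apply Theorem 2.1(ii).

(iii) Translation is continuous in $L^1$, so $K(G)$ is closed. By (i) it is bounded. Equivariance of $T^*$ is immediate. The set $K(F_\theta)$ contains $\theta$ and is symmetric about it, which gives Fisher consistency.

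Let $b$ be the supremum on the right of (3.2). If $G\in\mathcal P_{F_0}(c,\gamma)$, then $0\in K(G)$. Hence $|T^*(G)|\le\operatorname{rad}K(G)\le b$.

Conversely, let $G$ lie in the neighborhoods of all points of a finite set $K$, and let $T$ be equivariant. For $\theta\in K$, the translate of $G$ by $-\theta$ lies in $\mathcal P_{F_0}(c,\gamma)$. So the maximum bias of $T$ is at least $\max_{\theta\in K}|T(G)-\theta|\ge\operatorname{rad}K$. Thus $b_d=b$.

Finally, each $m_S$ is continuous in $(\theta_1,\dots,\theta_{d+1})$. By (2.1) and (i), the compatible tuples with $\theta_1=0$, repetitions allowed, form a compact set. So the supremum is attained. The last assertion follows from (i), (ii) and (3.2). □

**Proof of Lemma 3.2.** (i) In polar coordinates,

$$P_\pm(a)=2\int_0^a\!\int_0^\infty p\Big(\sqrt{r^2+R^2\mp2rR\cos\varphi}\Big)\,r\,dr\,d\varphi .$$

The inner integral is nonincreasing in $\varphi$ for $P_+$ and nondecreasing for $P_-$. This gives the concavity and the convexity.

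Place the circumcenter at $0$. The sides subtend the central angles $2a_1,2a_2,2a_3$. The points whose nearest vertex is $\theta_1$ form a sector extending by the angles $a_2$ and $a_3$ on the two sides of the ray through $\theta_1$. Its $F_{\theta_1}$-probability is $\{P_+(a_2)+P_+(a_3)\}/2$. The points whose farthest vertex is $\theta_1$ form the opposite sector, which has probability $\{P_-(a_2)+P_-(a_3)\}/2$. Summing over the vertices proves (i).

(ii) We integrate along rays from the center of the distribution, as Craig (1991) did in the normal case. Let $0<a\le\pi/2$ and $0<\psi<\pi$. The point $-Re_1+r(\cos\psi,\sin\psi)$ lies in the sector $|\arg x|\le a$ exactly when $r\sin(a-\psi)\ge R\sin a$. The point $Re_1+r(\cos\psi,\sin\psi)$ lies outside it exactly when $r\sin(\psi-a)>R\sin a$. Hence

$$P_-(a)=I(R\sin a,\ a),\qquad P_+(a)=1-I(R\sin a,\ \pi-a).$$

In particular $I(h,\pi/2)=H(-h)$. Inserting $R=x_0/\cos\alpha$ and the angles of $\Delta_\alpha$ in (i) gives the two integrals for $\alpha>0$. For $\alpha=0$ the integrals are $2H(-x_0)$ and $2H(x_0)$, in agreement with the definitions of $L(0)$ and $M(0)$. Continuity in $\alpha$ follows from the continuity of translation in $L^1$.

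For monotonicity, take $\theta_1=0$ and $\theta_{2},\theta_3=2x_0(\cos\alpha,\pm\sin\alpha)$. Fix a circle about $0$ and a level $t>0$. On the circle $f_{\theta_1}$ is constant. The sets $\{f_{\theta_2}>t\}$ and $\{f_{\theta_3}>t\}$ are arcs centered at the angles $\pm\alpha$, with a common length that does not depend on $\alpha$. As $\alpha$ grows, the length of their intersection does not increase and that of their union does not decrease. Integrating over the level and the radius completes the proof. □

**Proof of Corollary 3.1.** Since $I(h,a)+I(h,\pi-a)=2H(-h)$, the two nonnegative left sides in (3.4) have the sum

$$c\{2H(2x_0\sin\alpha)-1\}.\tag{6.1}$$

(i) If $\eta>0$, then (6.1) is at most $\eta$ for small $\alpha>0$, and so $\alpha^*>0$.

If $f_0$ is bounded, then (6.1) is at most $4ch_0x_0\sin\alpha$ by the concavity of $H$. Also $2\eta\le\gamma+\delta=c\{2H(x_0)-1\}\le2ch_0x_0$. Hence the angle with $\sin\alpha=\eta/(4ch_0x_0)$ lies in $[0,\pi/6]$ and satisfies (3.4). Now use $1/\cos\alpha-1\ge\frac12\sin^2\alpha$.

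(ii) The bound follows from $\alpha^*\le\pi/6$. At $\alpha=\pi/6$ the sum (6.1) equals $\gamma+\delta$. So (3.4) holds there exactly when its first inequality is an equality, that is, when $cL(\pi/6)=1-3\gamma$. Finally, $L(\pi/6)=3I(x_0,\pi/3)$.

(iii) We have $x_0\sim(\gamma+\delta)/(2h_0)$. The planar marginal density is bounded, so $1-Q(r)=O(r^2)$. For fixed $a\in(0,\pi)$, as $h\to0$,

$$I(h,a)=H(-h)+\frac{a-\pi/2}{\pi}+O(h^2)=\frac a\pi-h_0h+o(h).$$

Consequently each left side in (3.4), divided by $\gamma+\delta$, tends to $\sin\alpha$ for fixed $\alpha$. These functions are monotone and the limit is continuous, so the convergence is uniform on $[0,\pi/6]$. Since $s\le1/2$, we get $\sin\alpha^*=s+o(1)$. Apply Theorem 3.1. □

**Proof of Lemma 4.1.** If $D_t$ has half-angle $\varphi$, then almost everywhere $\Psi_\pm'(t)$ is a fixed positive multiple of

$$\int_0^\infty p\Big(\sqrt{r^2+R^2\mp2rR\cos\varphi}\Big)\,r^{d-1}dr .$$

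So $\Psi_+$ is concave, $\Psi_-$ is convex, and $\kappa_\pm\ge0$. The concave functions $\pm\{\Psi_\pm(t)-tH(\pm R)\}$ vanish at $0$ and $1$, and equal $\kappa_\pm/2$ at $t=1/2$. Hence

$$\Psi_+(t)\ge tH(R)+\kappa_+t(1-t),\qquad\Psi_-(t)\le tH(-R)-\kappa_-t(1-t).\tag{6.2}$$

Let $E_i=\{x:\langle x,u_i\rangle\ge\langle x,u_j\rangle\text{ for all }j\}$. These cones partition $R^d$ up to null sets. The density $f_{\theta_i}$ is the largest one on $E_i$ and the smallest one on $-E_i$. For a unit vector $w\perp u_i$ and $0<\varphi<\pi$, the vector $u_i\cos\varphi+w\sin\varphi$ lies in $E_i$ if and only if

$$\cot\varphi\ge q_i(w):=\max_{j\ne i}\langle w,v_{ij}\rangle,\qquad v_{ij}=\frac{u_j-\langle u_i,u_j\rangle u_i}{1-\langle u_i,u_j\rangle}.$$

If $\varphi_{ij}$ is the angle between $u_i$ and $u_j$, the distance assumption gives $|v_{ij}|=\cot(\varphi_{ij}/2)\ge\tan\alpha$.

Choose convex weights $\lambda_j$ with $\sum_j\lambda_ju_j=0$. For fixed $i$, the numbers $\omega_j=\lambda_j(1-\langle u_i,u_j\rangle)$, $j\ne i$, are nonnegative and sum to 1, and $\sum_{j\ne i}\omega_jv_{ij}=0$. Thus $q_i\ge0$. Fix $j$ with $\omega_j\ge1/d$. We have both $q_i(w)\ge\langle w,v_{ij}\rangle$ and $0\le\omega_j\langle w,v_{ij}\rangle+q_i(w)$. Therefore

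$$q_i(w)\ge|\langle w,v_{ij}\rangle|/d.\tag{6.3}$$

Define $t_i(w)\in(0,1]$ by requiring $D_{t_i(w)}$ to have half-angle $\operatorname{arccot}q_i(w)$. Let $\mathrm E$ denote the average over $w$ uniform on the unit sphere of $u_i^\perp$. Polar coordinates about the axis $u_i$ give

$$F_{\theta_i}(\pm E_i)=\mathrm E\,\Psi_\pm(t_i).$$

They also show that $E_i$ contains the fraction $\mathrm E\,t_i/2$ of the unit sphere, so $\sum_i\mathrm E\,t_i=2$. In view of (6.2), it remains to prove that

$$\sum_i\mathrm E\,\{t_i(1-t_i)\}\ge C_d\,\alpha .\tag{6.4}$$

Choose $\epsilon_d\in(0,1]$ such that a coordinate of a uniform unit vector in $R^{d-1}$ has absolute value below $\epsilon_d$ with probability at most $1/(d+1)$. By (6.3), $q_i(w)\ge\epsilon_d\alpha/d$ outside an event of at most that probability.

If $V$ is uniform on the unit sphere of $R^d$, then

$$1-t_i(w)=P\Big(|V_1|<\frac{q_i(w)}{\sqrt{1+q_i(w)^2}}\Big).$$

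The density of $V_1$ is positive and continuous on $(-1,1)$. So $1-t_i\ge C_d\alpha$ outside the exceptional event, for some $C_d>0$. Since $t_i\le1$, the left side of (6.4) is at least $C_d\alpha\{2-k/(d+1)\}\ge C_d\alpha$. □

**Proof of Lemma 4.2.** By (A), $F_0$ is a mixture of uniform distributions on centered balls. Let $\nu$ be the mixing distribution of the radius $\rho$. Since $f_0$ is positive, $\nu([2R_0,\infty))>0$. The quantities $\kappa_\pm(R)$ are linear in $F_0$ and nonnegative for each ball. It therefore suffices to show that a ball of radius $\rho\ge2R$ has $\kappa_\pm(R)\ge C_d'R/\rho$, with $C_d'>0$ depending only on $d$.

The ball with center $\pm Re_1$ has the radial function

$$\ell(v)=\pm Rv_1+\sqrt{\rho^2-R^2+R^2v_1^2},\qquad|v|=1 .$$

Its uniform distribution gives a cone $D$ the probability $\mathrm E[(\ell(V)/\rho)^d1_D(V)]$, where $V$ is uniform on the unit sphere. Put $\chi=1_{D_{1/2}}-1_{D_1\setminus D_{1/2}}$. Then

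$$\kappa_\pm(R)=\mathrm E[\pm(\ell(V)/\rho)^d\chi(V)].$$

The square root is at least $\rho|v_1|$, so $\pm\,d\ell/dv_1\ge R-R^2/\rho\ge R/2$. Also $\ell\ge\rho/2$. Hence $\pm(\ell/\rho)^d$ is the sum of $d\,2^{-d}(R/\rho)v_1$ and a nondecreasing function of $v_1$.

The two regions defining $\chi$ have equal spherical measure, and $v_1$ is larger on the first. The nondecreasing function therefore makes a nonnegative contribution. We may take $C_d'=d\,2^{-d}\,\mathrm E[V_1\chi(V)]>0$. □

**Proof of Theorem 4.2.** The first inequality in (4.2) is part of Lemma 3.1. For the second, put $R=b_j$. Take compatible points $\theta_1,\dots,\theta_k\in R^j$, $k\le j+1$, with $|\theta_i|=R$ and $\sum_i\lambda_i\theta_i=0$ for some convex weights $\lambda_i$.

If $k\le j$, the points lie in an affine subspace of dimension $j-1$, and $R\le b_{j-1}$ by Lemma 3.1. If $k=j+1$, delete a point with weight $\lambda\le1/(j+1)$ and renormalize the other weights. The new weighted mean has norm $R\lambda/(1-\lambda)\le R/j$. So the weighted mean squared distance of the remaining points from any center is at least $R^2(1-j^{-2})$. These $j$ points are compatible and lie in an affine subspace of dimension $j-1$. Hence $b_{j-1}^2\ge R^2(1-j^{-2})$.

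The last assertion follows from Theorem 3.1 and $\prod_{j=3}^dj^2/(j^2-1)=3d/\{2(d+1)\}$. □

**Proof of Theorem 5.1.** Apply Theorem 4.1(ii) in dimension $d-1$, or use $b_1=x_0$ if $d=2$. This gives

$$\Phi(-b_{d-1})\ge\frac{1-d\gamma}{2c}=\frac{\gamma}{2c}.$$

Hence $b_{d-1}\le(1+o(1))\sqrt{2\log c}$.

Let $v_d$ be the volume of the unit ball. For large $c$ define $r>0$ by

$$c\,v_d(2\pi)^{-d/2}e^{-(r+1)^2/2}=1,$$

so that $r\sim\sqrt{2\log c}$. Take a regular simplex whose facets have circumradius $r$. Its own circumradius is $rd/\sqrt{d^2-1}$. Let $G$ be the equal mixture of the uniform distributions on the unit balls about the $d+1$ facet centers.

Fix a vertex $\theta$. Then $d$ of these balls lie within distance $r+1$ of $\theta$, where $cf_\theta\ge1/v_d$. Each of the corresponding uniform distributions is therefore at most $cF_\theta$. The remaining one has weight $\gamma$, so $G\in\mathcal P_{F_\theta}(c,\gamma)$.

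The vertices are thus compatible, and $b_d\ge rd/\sqrt{d^2-1}$. This bounds the lower limit of the ratio, and (4.2) bounds the upper limit. □
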